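# The Price of Continuity of Care: Nurse-Patient Assignment with Reentrance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a unit of $I$ nurses in which patients alternate between needing care and resting, and always return to the same nurse. Arrivals are Poisson, services and rests are exponential, the load satisfies $1/2\le\rho<1$, and the mean rest is at least the mean service time. We first bound the holding cost of every assignment and priority policy from below, for any number of visits with finite mean. We then let the number of visits be geometric and unobserved. If new patients may wait before being assigned, the optimal mean number of needy patients is $1/(1-\rho)+I\phi(\eta)$ up to absolute constant factors. Here $\phi$ is an explicit function that depends on the mean rest, and $\eta$ is the fraction of nurse time not spent on return visits. For assignment on arrival, choosing the nurse with the fewest needy patients is optimal within a factor that depends only on the mean number of visits. In the limit $I\to\infty$ this factor is at most an absolute constant, and it tends to one if rests then become long. With long rests and a fixed mean of at least two visits, balancing caseloads is worse by a factor at least of order $\min\{I,1/(1-\rho)\}$.

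## 1 INTRODUCTION

A hospital patient asks for a nurse many times during a stay, and continuity of care requires that the same nurse respond. The charge nurse therefore controls the destination of only the first request. Later requests arrive at random times and cannot be moved to an idle colleague. Managers need to know how much waiting this restriction makes unavoidable, and which assignment rule avoids the rest.

Liu, Lu and Shi [8] modeled this problem with two levels of decisions, assignment and prioritization. They proposed a myopic assignment rule, H1, which counts only patients who currently need care, and a forward-looking rule, H2, which also counts resting patients. In their simulations H1 did better, although it ignores most of a nurse's future work. Their theory concerns prioritization, mainly in a two-patient system. It does not compare either assignment rule with the optimum.

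In this paper, we determine the order of the optimal cost and explain the advantage of H1. We work in a Markovian model with load $\rho\in[1/2,1)$ and rests at least as long as services on average. Our lower bound allows any distribution of the number of visits with finite mean. The remaining results assume that this number is geometric and unobserved.

- When assignment may be postponed, we find the optimal cost up to absolute constants, simultaneously for all unit sizes, loads, mean rests and mean numbers of visits (Theorem 5).
- H1, which assigns on arrival, is optimal within a factor that depends only on the mean number of visits. In the limit of large units the factor is bounded by an absolute constant, and it tends to one as rests then lengthen (Theorem 6).
- With long rests and at least two visits on average, H2 improves on random assignment by at most a constant factor (Theorem 7).

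Our research is closest to the case-manager model of Campello, Ingolfsson and Shumsky [1]. They assign by smallest caseload, allow a pre-assignment queue, and obtain stability conditions, approximations, and bounds from random and pooled systems. We are not aware of an earlier result that gives the order of the optimal waiting in such a system. The Erlang-R models [11, 13] pool the nurses, and [3, 6] study priorities under reentrance without an assignment decision. Joining the shortest queue is well understood without returns [5, 12], also with independent dedicated traffic [4]. Here the dedicated traffic is created by past assignments and services. That a little flexibility can remove the $1/(1-\rho)$ growth of delay was shown in another model in [10]. Our proofs use drift arguments [2], the basic coupling of particle systems [7], and monotone comparisons of the kind used for pull-based routing [9].

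Section 2 describes the model. Section 3 gives the lower bounds, Section 4 studies the assignment rules, and Section 5 concludes. Appendix A lists the notation, and Appendix B contains all proofs.

## 2 The Model

**System dynamics and states.** We use a continuous-time version of the model in [8]. Patients arrive at a unit of $I$ nurses as a Poisson process of rate $\alpha$. Independently, each is of type $r\ge1$ with probability $\theta_r$, meaning that $r$ stages of service are required. The mean type is $1/\delta$ with $0<\delta<1$, and we put $p=1-\delta$.

A new patient is *needy*. Services are exponential with mean one. After any service but the last, the patient is *content* for an exponential time with mean $m$ and then becomes needy again at the same nurse. Define

$$\rho=\frac{\alpha}{\delta I},\qquad \epsilon=1-\rho,\qquad \eta=1-p\rho=\delta+p\epsilon .$$

Thus $\epsilon$ is the fraction of nurse time that is idle, and $\eta$ is the fraction that is idle or spent on first visits. **Throughout, $1/2\le\rho<1$ and $m\ge1$.** Nurse $i$ has $q_i$ needy patients, including any in service, $z_i$ content patients, and caseload $n_i=q_i+z_i$. The unit has $Q$ needy patients, $Z$ content patients, and census $N=Q+Z$. It starts empty.

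**Two levels of decisions.** A policy $\pi$ assigns patients to nurses and selects whom each nurse serves. It may use the past, randomize, idle and preempt. It may also *postpone* an assignment, in which case the waiting patient counts as needy. If $X_r(t)$ needy patients have $r$ stages left, the cost is

$$J^\pi=\limsup_{\tau\to\infty}\frac1\tau E\int_0^\tau\sum_r h(r,a)X_r(t)\,dt,\qquad h(r,a)=r^a,\quad a\ge0 .$$

We set $h(0,a)=0$. For $a=0$, the cost is the mean number of needy patients.

**The geometric model.** Except in Theorem 2, we take $\theta_r=\delta p^{r-1}$. A policy is *blind* if it does not observe types. Under a blind policy, each patient's number of remaining stages has law $\theta$, independently of the observed history. Changing $a$ then multiplies the cost by a constant, so we take $a=0$. Let $J^*$ be the infimum of the cost over blind policies, with postponement allowed.

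Replacing the two indices of [8] by their conditional means gives the following rules.

- **H1** assigns each arrival at once to a nurse with the smallest $q_i$.
- **H2** assigns each arrival at once to a nurse with the smallest $n_i$.

Ties are broken uniformly at random. Under both rules, nurses use any blind nonidling priority discipline, such as first-come first-served.

The symbols $c,C$ denote positive absolute constants, and $c_\delta,C_\delta$ depend only on $\delta$. Their values may change between occurrences.

## 3 Lower bounds for both levels of decisions

Let $\ell(x)=(m+x)\log(1+x/m)-x$ be the Poisson rate function. For $\eta>0$, define $\phi(\eta)$ as the unique $x>0$ with

$$\eta\,x\,e^{\ell(x)}=1. \tag{1}$$

Since $x^2/(2(m+x))\le\ell(x)\le x^2/(2m)$, we have

$$\tfrac12\min\{\sqrt m,1/\eta\}\le\phi(\eta)\le1/\eta,\qquad \phi(\eta)\le\phi(\eta/k)\le k\phi(\eta)\quad(k\ge1). \tag{2}$$

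Up to absolute constants, $\phi(\eta)$ equals $1/\eta$ when $\eta\ge m^{-1/2}$. It equals $\sqrt{m\log(e/(\eta\sqrt m))}$ when $e^{-m}\le\eta\le m^{-1/2}$.

Let $Y$ be a stationary $M/M/\infty$ queue with arrival rate one and mean $m$, and put

$$\Phi(\eta)=\sup_{T\ge0}\Big\{E\max_{0\le t\le T}Y(t)-m-\eta T\Big\}.$$

**Lemma 1.** For every $\eta>0$, $\Phi(\eta)\ge c\,\phi(\eta)-C$.

**Theorem 2.** Let $\theta$ be any type distribution with mean $1/\delta$, and let $\eta_k=1-(\alpha/I)\sum_r\theta_r(r-k)^+$. For every $a\ge0$ and every policy, including those that observe types and postpone,

$$J^\pi\ge I\sum_{k\ge1}\big(h(k,a)-h(k-1,a)\big)\Phi(\eta_k).$$

Moreover, $\eta_1=\eta$, $J^\pi\ge I\rho$, and $J^\pi\ge c\,I\phi(\eta)$.

The idea is that a nurse's queue must absorb the fluctuations of her content population. The sum of the two can be adjusted only through idle time and first visits, whose total rate is $\eta$. This cost is paid at every nurse, however large the unit. We call $\phi(\eta)$ the *price of continuity*.

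Two further bounds hold for blind policies.

**Lemma 3.** In the geometric model:

(i) $J^*\ge\rho/\epsilon$;

(ii) for fixed $\rho$ and $\delta$, $\liminf_{m\to\infty}\inf_I J^*/I\ge\rho/\eta$.

## 4 Nurse-patient assignment problem

### 4.1 The optimal cost

We first study one *reference nurse* in the geometric model. She has an unlimited supply of new patients and takes one at rate $\nu>0$ whenever she has no needy patient. Let $(q',z')$ be her stationary state, and put

$$\rho'=\frac{\nu}{\nu+\delta},\qquad\eta'=1-p\rho',\qquad\sigma=\min\{\sqrt m,1/\eta'\}.$$

**Lemma 4.** The reference nurse is busy with probability $\rho'$, and

$$E\big[((q'-14\phi(\eta'))^+)^2\big]\le C\sigma^2,\qquad Eq'\le C\phi(\eta').$$

For fixed $\nu$ and $\delta$, $Eq'\to\rho'/\eta'$ as $m\to\infty$.

This suggests the *pull policy*. New patients wait in a common queue, and each nurse with no needy patient takes one of them at rate $\nu=2\alpha/(I\epsilon)$. Nurses serve their own patients first-come first-served.

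**Theorem 5.** In the geometric model with postponement allowed, for all $I\ge1$, $\delta\in(0,1)$, $\rho\in[1/2,1)$ and $m\ge1$,

$$c\Big(\frac1{1-\rho}+I\phi(\eta)\Big)\le J^*\le J^{\rm pull}\le C\Big(\frac1{1-\rho}+I\phi(\eta)\Big).$$

The first term is the congestion of a fully pooled unit, and the second is the price of continuity. The theorem also informs staffing. For $1/(I\phi(\delta))\le\epsilon\le\delta$, the optimal cost per nurse is of order $\phi(\delta)$. Within this range, spare capacity changes it by at most a constant factor.

### 4.2 The two heuristics

H1 needs neither postponement nor knowledge of any parameter.

**Theorem 6.** In the geometric model:

(i) For every $I$, $\rho$ and $m$,
$$J^{\rm H1}\le C_\delta\Big(I+\frac1{1-\rho}\Big)\le4C_\delta J^* .$$

(ii) For fixed $\rho$, $\delta$ and $m$, $\limsup_{I\to\infty}J^{\rm H1}/I\le C\phi(\eta)$.

(iii) For fixed $\rho$ and $\delta$,
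$$\lim_{m\to\infty}\limsup_{I\to\infty}\frac{J^{\rm H1}}{I}=\frac{\rho}{\eta},\qquad\lim_{m\to\infty}\limsup_{I\to\infty}\frac{J^{\rm H1}}{J^*}=1 .$$

Combine part (ii) with Theorem 2. For $a=0$ and in the limit of large units, no policy beats H1 by more than an absolute constant factor. This includes policies that know every patient's number of visits, postpone assignments and choose priorities optimally.

**Theorem 7.** In the geometric model with $\delta\le1/2$ and $m\ge2$, for every $I$,
$$J^{\rm H2}\ge c\,I\phi(\epsilon).$$
If also $m\ge\epsilon^{-2}$, then $J^{\rm H2}\ge cI/\epsilon$ and $J^{\rm H2}/J^{\rm H1}\ge c_\delta\min\{I,1/\epsilon\}$.

Random assignment makes each nurse a Jackson network and costs $I\rho/\epsilon$. With long rests, H2 therefore gains at most a constant factor over it. The bounds show why. H1 places first visits in the gaps between return visits, so they absorb fluctuations as idle time does. H2 does not react to those gaps, and its slack is $\epsilon$ instead of $\eta$.

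## 5 Conclusions and Future Work

For geometric, unobserved types, we found the order of the optimal cost when assignments may be postponed. We also showed that myopic assignment is near-optimal in the senses of Theorem 6, while caseload balancing can be far from optimal. Two questions remain open. We have not proved that H1 is within an absolute constant of optimal at every finite $I$. We also have no upper bound matching Theorem 2 for non-geometric types, or for observed types with $a>0$, where the priority discipline matters.

## A Notations

| Notation | Description |
|---|---|
| $I,\ \alpha,\ m$ | Number of nurses, arrival rate, mean rest |
| $1/\delta,\ p$ | Mean number of visits; $p=1-\delta$ |
| $\rho,\ \epsilon,\ \eta$ | Load, $1-\rho$, and $1-p\rho$ |
| $q_i,\ z_i,\ n_i$ | Needy, content and total patients of nurse $i$ |
| $Q,\ Z,\ N$ | Needy, content and total patients in the unit |
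| $U$ | Number of nurses with $q_i=0$ |
| $A,\ S_i$ | Arrival process; service epochs of nurse $i$ |
| $\mathcal L$ | Generator of the Markov chain under discussion |

## B Proof

We use the following construction. Nurse $i$ has a unit-rate Poisson process $S_i$ of *epochs* on the whole real line. At an epoch she completes her current service, if any. Each epoch starts an independent exponential *timer* with mean $m$. If the patient just served goes to rest, this timer is the rest time. Timers run whether or not they are used.

For blind policies in the geometric model, each epoch is independently *final* with probability $\delta$. A patient served at a final epoch is discharged.

### B.1 Proof of Lemma 1

Let $x=\phi(\eta)$, and let $K\ge16$ be a large absolute constant.

**Case $x\le K\sqrt m$.** Take $T=x^2/K^2\le m$. If $T<1$, then $x<K$, and the claim follows from $\Phi\ge0$.

Otherwise, $\Delta=Y(T)-Y(0)$ is the difference of two independent Poisson variables with mean $\mu=m(1-e^{-T/m})\ge T/2\ge1/2$. Hence $E\Delta^2=2\mu$ and $E\Delta^4=2\mu+12\mu^2\le16\mu^2$. By symmetry and Hölder's inequality,

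$$E\Delta^+\ge\frac{(E\Delta^2)^{3/2}}{2(E\Delta^4)^{1/2}}\ge\frac{\sqrt T}4 .$$

As $\eta x\le1$, we get $\Phi(\eta)\ge x/(4K)-x/K^2\ge x/(8K)$.

**Case $x>K\sqrt m$.** Choose an integer $k=m+y$ with $x/4\le y\le x/2$. Then $y\ge\sqrt m\ge1$. Let $\tau$ be the first time that $Y\ge k$.

The mean passage time from $j$ to $j+1$ is $P(Y\le j)/P(Y=j)$, which increases in $j$. Therefore $E\tau\le E(k-Y)^+/P(Y=k)$. The numerator is at most $2y$. Stirling's bound gives $P(Y=k)\ge e^{-\ell(y)}/(e\sqrt k)$, and $k\le2y^2$. Using the convexity of $\ell$,

$$E\tau\le8y^2e^{\ell(y)}\le2x^2e^{\ell(x)/2}.$$

Take $T=x/(32\eta)=x^2e^{\ell(x)}/32$. Since $\ell(x)\ge K^2/(2+2K)$, Markov's inequality gives $P(\tau>T)\le1/2$ for large $K$. It follows that

$$E\max_{[0,T]}Y-m\ge E[k-Y(0);\ \tau\le T]\ge y/2-\sqrt m\ge x/16 .$$

Thus $\Phi(\eta)\ge x/32$. ∎

### B.2 Proof of Theorem 2

Assume $J^\pi<\infty$. Let $Y_i$ count the running timers of nurse $i$. It is a copy of $Y$, and $z_i\le Y_i$. Since $h(r,a)\ge1$ for $r\ge1$, there are horizons $\tau_j\to\infty$ along which $EN(\tau_j)$ is bounded.

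For every $K$, the total number of stages left at $\tau_j$ is at most $KN(\tau_j)$ plus the sum of all types above $K$ that have arrived. Its mean is therefore $o(\tau_j)$. This has two consequences.

- The mean number of completed services is $I\rho\tau_j+o(\tau_j)$. Hence $J^\pi\ge I\rho$.
- A patient of type $r$ returns $(r-k)^+$ times with at least $k$ stages left. The mean number of such returns is thus $I(1-\eta_k)\tau_j+o(\tau_j)$.

Fix $k$. Let $q_i^k$ count the needy patients of nurse $i$ who have been served before and have at least $k$ stages left. Call the expiry of a timer *blank* if it does not add a patient to $q_i^k$. Timers expire at total mean rate $I$, so the mean number of blanks in $(0,\tau_j]$ is $I\eta_k\tau_j+o(\tau_j)$.

At an epoch, $Y_i$ rises by one and $q_i^k$ falls by at most one. Hence $q_i^k+Y_i$ decreases only at blanks, and then by one. For $t\ge T$,

$$\max_{[t-T,t]}Y_i\le q_i^k(t)+Y_i(t)+\#\{\text{blanks of nurse }i\text{ in }(t-T,t]\}.$$

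Take expectations, sum over $i$, and integrate over $t\in[T,\tau_j]$. Each blank is counted for a time at most $T$. Optimizing over $T$ yields

$$\liminf_j\frac1{\tau_j}E\int_0^{\tau_j}\sum_iq_i^k(t)\,dt\ge I\Phi(\eta_k).$$

The cost rate equals $\sum_k(h(k,a)-h(k-1,a))\sum_{r\ge k}X_r$. Summing over $k$ with Fatou's lemma proves the first bound. Its first term, Lemma 1 and $J^\pi\ge I/2$ together give $J^\pi\ge cI\phi(\eta)$. ∎

### B.3 Proof of Lemma 3

**Part (i).** For this part, attach the discharge coins and rest times to the successive service completions in the unit. Compare a blind policy with a pooled system that completes a service at every epoch of $\sum_iS_i$ at which it has a needy patient. Both systems use the same arrivals, coins and rest times.

By induction, the $k$th completion occurs no later in the pooled system. Indeed, if the first $k-1$ completions are no later, so are the requests they generate. The pooled census is therefore at most $N(t)$ at all times.

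The pooled system is a Jackson network with stationary mean census $\rho/\epsilon+Ip\rho m$. Each patient rests for a total mean time $pm/\delta$, so the time average of $EZ$ is at most $Ip\rho m$. Subtracting gives $J^\pi\ge\rho/\epsilon$.

**Part (ii).** Let $m\to\infty$ along a sequence of units and blind policies whose costs per nurse tend to a finite limit $v$. Sample a uniform nurse at a uniform time in $[0,\tau]$. Record $q$, $x=z/m$, and the indicator $b$ that she is serving. By B.2, we can choose $\tau\ge m^2$ so that $Eq\le v+o(1)$ and $Eb=\rho+o(1)$. Also $Ex\le1$, so the laws of $(q,x,b)$ are tight.

Let $f\ge0$ be Lipschitz with compact support. Apply Dynkin's formula to $m\int_0^xf$ and to $f(x)1\{q>k\}$. Assignments leave the first function unchanged and can only raise the second. We obtain

$$E[(pb-x)f(x)]=O(1/m),\qquad E\big[f(x)(b1\{q=k+1\}-x1\{q=k\})\big]\ge-O(1/m).$$

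In any limit law, therefore, $E[b\mid x]=x/p$. In particular $x\le p$ and $Ex=p\rho$. Moreover, $\pi_k=P(q=k,b=1\mid x)$ satisfies $\pi_0=0$ and $\pi_{k+1}\ge x\pi_k$. Hence

$$\sum_kk\pi_k\ge\frac xp+x\sum_kk\pi_k .$$

By Fatou's lemma and Jensen's inequality, $v\ge E\big[x/(p(1-x))\big]\ge\rho/(1-p\rho)$. ∎

### B.4 Proof of Lemma 4

We omit the primes on $q$, $z$ and $n=q+z$. Foster's criterion, applied to $n^2+2(\nu+\delta)mz$, gives positive recurrence. Since $z$ is bounded by the number of running timers, it has all exponential moments. Balancing the flows across the levels of $n$, $z$ and $q$ gives

$$\nu P(q=0,z=k)=\delta P(q>0,n=k+1), \tag{3}$$
$$pm\,P(q>0,z=k)=(k+1)P(z=k+1), \tag{4}$$
$$m\,P(q=k+1)=E[z;\ q=k]\qquad(k\ge1). \tag{5}$$

Thus $P(q>0)=\rho'$ and $\bar z:=Ez=m(1-\eta')$. Note also that $\eta'=(1+\nu)P(q=0)$. By (3), the law of $n$ given $q>0$ is that of $z+1$ given $q=0$.

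**Concentration of $z$.** When $q>0$ we have $z\le n-1$. So $z$ is stochastically smaller given $q>0$ than given $q=0$. By (4), $E[ze^{tz}]=pme^tE[e^{tz};\,q>0]$. This is at most $\bar ze^tEe^{tz}$ for $t>0$, and at least that for $t<0$. Integrating in $t$,

$$\log Ee^{t(z-\bar z)}\le\bar z(e^t-1-t)\le mt^2\quad(t\le1),\qquad\operatorname{Var}z\le m. \tag{6}$$

**The caseload.** For $t>0$, the function $f=e^{t(z-q)}$ satisfies

$$\mathcal Lf\le f\Big[(e^{2t}-1)1\{q>0\}-\nu(1-e^{-t})1\{q=0\}-\frac zm(1-e^{-2t})\Big].$$

Since $E\mathcal Lf=0$,

$$(1+\nu)(1-e^{-t})E[e^{tz};\,q=0]\le(1-e^{-2t})E\big[e^{tz}(e^{2t}-z/m)^+\big].$$

Maximizing the integrand on the right over $z$ gives

$$\eta'E[e^{tz}\mid q=0]\le\frac{\exp(tme^{2t})}{tm}.$$

Take $y=\max\{\phi(\eta'),\sqrt m\}$ and $t=\frac12\log(1+y/m)\ge1/(4\sqrt m)$. Then

$$me^{2t}=m+y,\qquad\frac1{\eta'}\le ye^{\ell(y)}\le ye^{2ty},\qquad\frac y{tm}=\frac{e^{2t}-1}t\le2e^{2ty}.$$

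Hence $E[e^{t(z-m-5y)}\mid q=0]\le2$. By (3), for $u\ge0$,

$$P(n>m+6y+u)\le2e^{-u/(4\sqrt m)}.$$

By (6), $P(z<\bar z-u)$ has the same bound. Since $q=n-z$,

$$P(q>6y+\eta'm+2u)\le4e^{-u/(4\sqrt m)}. \tag{7}$$

**The queue.** Put $w=\eta'\sqrt m$. If $w\le1$, then (2) gives $6y+\eta'm\le14\phi(\eta')$, and (7) proves the second-moment bound.

Suppose $w>1$, and let $u_k=P(q\ge k)$. By (5), $u_{k+1}=u_kE[z\mid q\ge k]/m$ for $k\ge1$. By Jensen's inequality and (6) with $t=\eta'/4$,

$$E[z-\bar z\mid q\ge k]\le\frac{m\eta'}4+\frac4{\eta'}\log\frac1{u_k}.$$

Thus $u_{k+1}\le(1-\eta'/2)u_k$ whenever $u_k\ge e^{-w^2/16}$. Consequently,

$$u_k\le\max\{e^{-\eta'(k-1)/2},\,e^{-w^2/16}\}.$$

Here $y=\sqrt m\le\eta'm$, so (7) also gives $u_{k+1}\le4e^{-k/(16\sqrt m)}$ for $k\ge14\eta'm$. Splitting the sum at this point,

$$Eq^2\le\sum_k2ku_k\le\frac C{\eta'^2}\big(1+w^4e^{-w^2/16}+w^3e^{-7w/8}\big)\le\frac C{\eta'^2}.$$

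This proves the second-moment bound. The bound on $Eq$ follows because $\sigma\le2\phi(\eta')$.

Finally, summing $u_{k+1}$ over $k\ge1$ gives $Eq-\rho'=E[qz]/m$, that is, $\eta'Eq=\rho'+\operatorname{Cov}(q,z)/m$. As $m\to\infty$, $Eq^2$ stays bounded and $\operatorname{Var}z\le m$. The last term therefore vanishes. ∎

### B.5 Proof of Theorem 5

The lower bound follows from Theorem 2 and Lemma 3(i).

For the upper bound, pair each nurse with an independent stationary reference nurse with the same $\nu$. A pair shares its epochs and its rate-$\nu$ clock, and each real content patient shares a timer with a reference one. Every transition preserves $q_i\le q_i'$ and $z_i\le z_i'$. Also $1-\rho'=\epsilon/(1+\rho)$, so $\eta/2\le\eta'\le\eta$.

Let $B$ be the number of unassigned patients and $G=\sum_iq_i$, so that $Q=B+G$. Put $\tilde Z=Z-Ip\rho m$. For a constant $s\ge0$, direct calculation gives

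$$\mathcal L\frac{(Q+\tilde Z-s)^2}{2\delta}\le(Q+\tilde Z-s)(U-I\epsilon)+I,$$
$$\mathcal L\frac{\tilde Z^2}{2p}\le-\tilde Z(U-I\epsilon)-\frac{\tilde Z^2}m+\frac I2+\frac Z{2pm},$$
$$\mathcal L\frac{B^2}{2\nu}\le B\Big(\frac{I\epsilon}2-U\Big)+I.$$

Let $V\ge0$ be the sum of these three test functions, and let $f=\frac12((G-s)^+)^2$. Since $f$ is convex and assignments only raise $G$,

$$\mathcal Lf\ge(G-s)^+\big(Z/m-I+U\big)=(G-s)^+\big(U-I\eta+\tilde Z/m\big).$$

In $\mathcal L(V-f)$, the coefficient of $U$ is $(G-s)-(G-s)^+\le0$. Completing the square in $\tilde Z$ gives

$$\mathcal L(V-f)\le-\frac{I\epsilon}2Q+I\epsilon s+I\eta(G-s)^++\frac{((G-s)^+)^2}{4m}+\frac{5I}2+\frac Z{2pm}. \tag{8}$$

Put $\zeta_i=(q_i'-14\phi(\eta'))^+$ and $W=\sum_i(\zeta_i-E\zeta_i)$. By Lemma 4 and independence, $EW^2\le CI\sigma^2$. Choose

$$s=I\big(14\phi(\eta')+E\zeta_1+\sigma\big)\le CI\phi(\eta).$$

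Then $(G-s)^+\le(W-I\sigma)^+\le W^2/(4I\sigma)$. At all times, therefore,

$$E(G-s)^+\le C\sigma\le C/\eta,\qquad E((G-s)^+)^2\le CIm,\qquad EZ\le Ipm .$$

Apply Dynkin's formula to (8) and average over time. This is justified because all counts are bounded by the number of arrivals. Since $V\ge0$ and $Ef$ is bounded, we obtain $J^{\rm pull}\le2s+C/\epsilon$. ∎

### B.6 Proof of Theorem 6

**Part (i).** The second inequality follows from $J^*\ge\max\{I\rho,\rho/\epsilon\}$. We prove the first in four steps.

*Step 1: a dominating system.* Let $R_i$ be the expiry times of the timers started at the non-final epochs of nurse $i$. By the displacement theorem, $R_i$ is Poisson with rate $p$. It depends on $S_i$, but the pairs $(S_i,R_i)$ are stationary and independent across nurses.

Define queues $\hat q_i$, empty at time zero. Every point of $R_i$ adds one to $\hat q_i$. Every point of $S_i$ removes one if possible. Arrivals join a shortest $\hat q_i$. At each arrival, the real system and this system break ties by the same random order.

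Then $q_i\le\hat q_i$ for all $i$ at all times. To check this at an arrival, suppose it joins $i$ in the real system and $j\ne i$ in the other, with $q_i=\hat q_i$. Then $q_j\le\hat q_j\le\hat q_i=q_i\le q_j$. So $i$ and $j$ are tied in both systems, which contradicts the common order.

Extra arrivals to the dominating system preserve the comparison. We may therefore assume $\epsilon\le\delta/1000$. Put $g=\min_i\hat q_i$ and $\hat Q=\sum_i\hat q_i$.

*Step 2: the minimum cannot fall quickly.* We claim that there is $T_0=T_0(\delta)\ge4$ such that, for all $t\ge0$ and $T\ge T_0$,

$$P\big(g(u)-g(v)>\delta T/8\text{ for some }t\le u\le v\le t+T\big)\le(IT)^{-4}. \tag{9}$$

For each of the processes $A,S_i,R_i$, take the largest absolute deviation of its count from its mean over $[t,t+T]$. Let $\Omega$ be the sum of these deviations. Doob's and the Marcinkiewicz–Zygmund inequalities give

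$$E\Omega\le CI\sqrt T,\qquad\|\Omega-E\Omega\|_{12}\le C\sqrt{IT}.$$

For large $T_0$, the event $\mathcal G=\{\Omega\le\delta^2IT/400\}$ thus fails with probability at most $C_\delta(IT)^{-6}$. On $\mathcal G$, we have $g\le g(t)+3IT$ throughout the window.

Let $x=\lceil\delta T/30\rceil$ and $\Delta_k=\sum_i(k-\hat q_i)^+$. Fix an integer $k\in[g(t),g(t)+3IT]$. Let $u_k$ be the first time in the window at which $g\ge k$.

Suppose $\Delta_k(v)>0$ at a later time $v$ in the window, and let $u$ be the last time at which $\Delta_k$ left zero. All arrivals in $[u,v]$ join queues below level $k$. Let $a_i$ of them join queue $i$, and let $D_i=\sup_{u\le w\le v}((S_i-R_i)[u,w])^+$. Then

$$(k-\hat q_i(v))^++a_i\le D_i .$$

If $\hat q_i(v)\le k$, this follows from flow balance on $[u,v]$. Otherwise, use flow balance up to the last arrival to $i$, if there is one. Just after that arrival, $\hat q_i\le k$. Summing over $i$, on $\mathcal G$,

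$$\Delta_k(v)\le\delta\epsilon IT+2\Omega\le\alpha x/2. \tag{10}$$

For any $j$, the process $\Delta_j$ rises only at epochs of queues with $\hat q_i\le j$. Its upward intensity is thus at most $\Delta_{j+x}/x$. When positive, it falls at every arrival. Start it at zero, and stop it when its upward intensity exceeds some $\lambda\le\alpha$. It is then dominated by an $M/M/1$ queue with rates $\lambda$ and $\alpha$. So it reaches level $b$ within time $T$ with probability at most $\alpha T(\lambda/\alpha)^{b-1}$.

Apply this observation twice, starting at $u_k$.

- While (10) holds, $\Delta_{k-x}$ exceeds $\sqrt{IT}$ with probability at most $IT\,2^{1-\sqrt{IT}}$.
- While $\Delta_{k-x}\le\sqrt{IT}$, the process $\Delta_{k-2x}$ reaches $x$ with probability at most $IT\big(60/(\delta^2\sqrt{IT})\big)^{x-1}$.

On $\mathcal G$, if neither event occurs, then $g>k-3x\ge k-\delta T/8$ after $u_k$. A union bound over at most $4IT$ values of $k$ proves (9) for large $T_0$.

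*Step 3: the queues stay near the minimum.* Define

$$\Gamma(v)=\sup_{0\le u\le v}\big[g(u)-g(v)-\tfrac\delta2(v-u)\big],\qquad\Xi_i(v)=\sup_{u\le v}\big[(R_i-S_i)(u,v]+\tfrac\delta2(v-u)\big].$$

Fix a unit time interval and $y\ge T_0$. Apply (9) to the windows of lengths $2^jy$, $j\ge0$, that end with this interval. A window that would start before zero is shifted to start at zero. Suppose none of the events in (9) occurs. A fall within the first window is at most $y$. If $j\ge1$ indexes the first window containing $u$, then $v-u\ge2^jy/4$, and the fall is at most $\frac\delta2(v-u)$. Hence, over the unit interval,

$$P(\sup\Gamma>y)\le2(Iy)^{-4}\qquad(y\ge T_0). \tag{11}$$

The processes $\Xi_i$ are stationary and independent. Since $R_i-S_i$ has drift $-\delta$, we can bound the two Poisson processes separately, with slack $\delta/4$ each. The supremum of $\Xi_i$ over a unit interval then has second moment at most $C_\delta$, whatever the value of $m$.

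If $\hat q_i(v)\ge g(v)+2$, let $u$ be the last time at which $\hat q_i-g$ rose from one to two. In $(u,v]$, queue $i$ receives no arrivals and is never empty. So $\hat q_i(v)=g(u)+2+(R_i-S_i)(u,v]$. In all cases, therefore,

$$\hat Q(v)\le Ig(v)+\Theta(v),\qquad\Theta=2I+\sum_i\Xi_i+I\Gamma .$$

*Step 4: the total queue.* Fix $t$, and let $v$ be the supremum of the times up to $t$ at which $g=0$. Then $g(v)\le1$, and no epoch is wasted in $(v,t]$. Thus

$$\hat Q(t)\le I+\Theta(v)+\Big(A+\sum_iR_i-\sum_iS_i\Big)(v,t].$$

The last term has drift $-4\kappa$, where $\kappa=\delta\epsilon I/4$. Each of its three Poisson processes has rate at most $I$. By Kingman's bound, its deviation in the relevant direction is at most $\kappa(t-v)$ plus a variable with mean at most $CI/\kappa$, simultaneously for all $v\le t$. Hence

$$E\hat Q(t)\le I+CI/\kappa+E\sup_{0\le v\le t}\big[\Theta(v)-\kappa(t-v)\big].$$

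By (11) and the independence of the $\Xi_i$, the supremum of $\Theta$ over the $j$th unit interval before $t$ is at most $C_\delta I+W_j+W'_j$. Here $W_j$ and $W_j'$ are stochastically bounded by one variable $W\ge0$ with $EW^2\le C_\delta I$. Now

$$E\sup_{j\ge0}(W_j-\kappa j/2)\le EW+\sum_{j\ge1}E(W-\kappa j/2)^+\le EW+EW^2/\kappa,$$

and the same holds for $W'_j$. It follows that $E\hat Q(t)\le C_\delta(I+1/\epsilon)$ for every $t$. This proves part (i).

**Stationarity and moments.** Under H1 or H2, the chosen nurse has caseload at most $\min_in_i+Z$. An idle nurse has caseload at most $Z$. For each integer $k\ge1$, therefore,

$$\mathcal L\sum_in_i^{k+1}\le(k+1)\Big[\alpha\big(\min_in_i+Z+1\big)^k-\delta\sum_{i:\,q_i>0}(n_i-1)^k\Big]\le-c'\sum_in_i^k+C'I(1+Z)^k .$$

The constants $c',C'>0$ do not depend on $I$, because $\alpha(\min_in_i)^k\le\delta\rho\sum_in_i^k$ and $\rho<1$. Moreover, $Z$ is stochastically bounded by a Poisson variable with mean $Im$. Both chains are thus positive recurrent, their costs are the stationary means of $Q$, and all their moments grow at most polynomially in $I$.

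**Parts (ii) and (iii).** Fix $\rho'\in(\rho,1)$ and put $\nu=\delta\rho'/(1-\rho')$. Couple H1 with $I$ independent reference nurses as follows.

- Each pair shares its epochs, and $\min\{z_i,z_i'\}$ of its content patients share timers.
- Let $U'$ nurses be idle in the reference system and $U_0$ be idle in both systems. At each of the latter, an H1 assignment and a reference admission occur together at rate $\min\{\alpha/U,\nu\}$. All other assignments and admissions occur separately.

Both marginals are positive recurrent, so the coupled chain has a stationary law. We work under this law. Put

$$D=\sum_i\big[(q_i-q_i')^++(z_i-z_i')^+\big],\qquad F=U'-U_0 .$$

Services and returns never raise $D$. It rises only at an unmatched assignment to a nurse with $q_i\ge q_i'$. If $U>0$, the rate of these is $U_0(\alpha/U-\nu)^+$. If $U=0$, it is at most $\alpha$. In both cases it is at most $(\alpha-\nu U_0)^+$.

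At each of the $F$ nurses with $q_i>0=q_i'$, a reference admission or a discharge lowers $D$. The mean upward and downward rates of $D$ are equal; call their value $\lambda_D$. Then

$$(\nu+\delta)EF\le\lambda_D\le E(\alpha-\nu U_0)^+\le E(\alpha-\nu U')^++\nu EF .$$

The variable $U'$ is binomial, and $\nu EU'=\delta\rho'I>\delta\rho I=\alpha$. By Chernoff's bound, $EF$ and $\lambda_D$ are $O(e^{-c'I})$ for some $c'>0$ independent of $I$.

Any decrease of $(q_i-q_i')^+$ either lowers $D$ or is a service at one of these $F$ nurses. Such decreases therefore have mean rate $O(e^{-c'I})$. If $q_i>q_i'$ at time zero, one of them occurs no later than the next admission by reference nurse $i$.

The mean time to that admission is at most $E(q'+z')(1+m)/\delta+1/\nu$. This bound adds all remaining services and rests of her patients to one admission clock, and it does not depend on $I$. For every $T>0$, we obtain

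$$P(q_i>q_i')=O(Te^{-c'I}+1/T).$$

Take $T=e^{c'I/2}$. The Cauchy–Schwarz inequality and the polynomial moment bound give $E(q_i-q_i')^+\to0$, uniformly in $i$. Hence

$$\limsup_{I\to\infty}J^{\rm H1}/I\le Eq' .$$

For part (ii), take $\rho'=(1+\rho)/2$. Then $\eta'\ge\eta/2$, and Lemma 4 and (2) apply. For part (iii), let $m\to\infty$ and then $\rho'\downarrow\rho$. Lemma 4 gives the upper bound $\rho/\eta$, and Lemma 3(ii) gives the matching lower bound for $J^*/I$. ∎

### B.7 Proof of Theorem 7

We work in stationarity, which exists by B.6. By symmetry, $P(q_i>0)=\rho$ and $Ez_i=p\rho m$. Write $\bar n=N/I$.

The stationary drifts of $\sum_in_i^2$ and $z_i^2$ vanish. This gives

$$E[n_i\mid q_i>0]=E\min_jn_j+1,\qquad Ez_i^2=Ez_i\,\big(E[z_i\mid q_i>0]+1\big).$$

The second identity implies $Ez_i\le E[z_i\mid q_i>0]+1$. Also $Eq_i\le E[q_i\mid q_i>0]$. Adding these and using the first identity,

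$$E\big(\bar n-\min_jn_j\big)\le2. \tag{12}$$

Let $\hat z_i\ge z_i$ count the running timers started at non-final epochs, taken jointly stationary with the system. It is an $M/M/\infty$ queue with arrival rate $p$ and mean $pm$. The difference $\hat z_i-z_i$ rises only at non-final epochs at which nurse $i$ is idle. Let $L_i$ count these in $(0,T]$, so $EL_i=p\epsilon T$. With maxima taken over $[0,T]$,

$$\max\hat z_i-\hat z_i(0)\le q_i(0)+\big(\max n_i-n_i(0)\big)+L_i .$$

Under H2, $n_i$ rises only when it is at most $\bar n$. Therefore

$$\max n_i-n_i(0)\le1+\big(\max\bar n-\bar n(0)\big)+\big(\bar n(0)-\min_jn_j(0)\big).$$

The change in $N$ equals arrivals, minus final epochs, plus wasted final epochs. The first two form a process with negative drift and variance rate at most $2\delta I\le I$. Doob's inequality then gives

$$E\big[\max\bar n-\bar n(0)\big]\le2\sqrt{T/I}+\delta\epsilon T .$$

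Combine these bounds with (12) and $2\sqrt{T/I}\le\epsilon T+1/(I\epsilon)$. We obtain

$$Eq_i\ge E\max\hat z_i-pm-2\epsilon T-3-\frac1{I\epsilon}.$$

Use a subscript to show the parameter $m$ in $\Phi$ and $\phi$. Since $p\ge1/2$, rescaling time by $p$ and optimizing over $T$ gives

$$Eq_i\ge\Phi_{pm}(4\epsilon)-3-\frac1{I\epsilon}.$$

Lemma 1 applies because $pm\ge1$. The identity $\ell_{pm}(px)=p\ell_m(x)$ implies $\phi_{pm}\ge p\phi_m$. With (2), it follows that

$$Eq_i\ge c\,\phi(\epsilon)-C-\frac1{I\epsilon}.$$

Finally, $Eq_i\ge\rho\ge1/2$, and $Eq_i\ge1/(2I\epsilon)$ by Lemma 3(i). These two bounds absorb the subtracted terms, so $J^{\rm H2}\ge cI\phi(\epsilon)$. If $m\ge\epsilon^{-2}$, then (2) gives $\phi(\epsilon)\ge1/(2\epsilon)$. The bound on $J^{\rm H2}/J^{\rm H1}$ now follows from Theorem 6(i). ∎
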